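\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\cB}{\mathcal B}\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}\newcommand{\cW}{\mathcal W}
\newcommand{\real}{\mathbb R}\newcommand{\Ebb}{\mathbb E}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\hLL}{\widehat{\mathbb L}}
\newcommand{\hG}{\hat G}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A Compactness Approach to the Consistency of\\ Generative Conditional Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
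\maketitle

\begin{abstract}
We give a short proof that the generative conditional distribution sampler of Zhou, Jiao, Liu and Huang is consistent in total variation. By compactness, finitely many ramp functions detect every generator that is far from the target. By a one-sided inequality, no discriminator can assign a large loss to a generator that is close to it. The optimal discriminator is never approximated, and uniform convergence of the minimax criterion is not needed. The proof allows any response dimension and the original growth conditions on the networks. We also observe that the original density ratio condition, read literally, is never satisfied. We therefore prove the theorem for arbitrary subclasses of generators, under two conditions on which the original argument also relies, and show by examples that neither can be dropped.
\end{abstract}

\section{Introduction}

Many statistical tasks call for the whole conditional distribution of a response $Y$ given a predictor $X$. One way to learn it is to fit a map $G$ that turns independent noise $\eta$ into a draw $G(\eta,x)$ from the law of $Y$ given $X=x$. The generative conditional distribution sampler (GCDS) of \citet{zhou} fits $G$ by adversarial training \citep{goodfellow}, using the dual form of the Kullback--Leibler (KL) divergence \citep{nguyen}. Their main result, Theorem 4.1, says that the fitted joint distribution is consistent in total variation.

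In this paper, we give a simpler proof of this result. Its statement needs some care. It assumes that \emph{every} generator network has a bounded positive density ratio, which constant networks rule out. The printed theorem is therefore true for a trivial reason. To obtain a result with content, we let the generator range over any subclass of the networks. We assume that the subclass approximates the target and that its density ratios are bounded and relatively compact. Both properties follow from the original conditions as the original proof uses them (Proposition \ref{prop}).

The only earlier proof we know is that of \citet{zhou}. It starts from Pinsker's inequality and a six-term decomposition of the excess risk. It then truncates the domain, applies a quantitative approximation theorem to both networks, and bounds the Rademacher complexity of the composed class through covering numbers. The related analysis of \citet{liu21} concerns a different estimator and a weaker metric.

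Our argument draws on several known ideas. The finite covering argument goes back to \citet{wald}. \citet{liu17} and \citet{zhang} showed that a vanishing adversarial loss forces weak convergence, and the latter observed that single neurons suffice as discriminators. \citet{boos} and \citet{sweeting} passed from weak convergence to convergence of densities by equicontinuity. \citet{gerber} proved quantitatively that half-spaces separate smooth densities that are far apart in total variation. Lemma \ref{ramps} below is a qualitative statement of the same kind. Integrating relative deviation inequalities over level sets, as in Lemma \ref{lln}, is a device of \citet{vapnik}; see also \citet{cortes}. Our contribution is to combine these ideas with the one-sided bound of Lemma \ref{upper}.

This approach has three advantages. First, it needs no approximation theory for the discriminator and no approximation rate for the generator. Second, the two network classes are never composed with each other, so a Vapnik--Chervonenkis (VC) bound for each one separately is enough. Third, it covers vector responses and growing output bounds without extra work. The original proof is written for a scalar response and one choice of architectures with fixed output bounds.

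Section 2 defines the estimator. Section 3 states the theorem and outlines its proof. Section 4 examines the conditions through examples, and Section 5 concludes. Complete proofs are in the appendix; that of the theorem is Section \ref{mainproof}.

\section{Distribution matching with neural networks}

Let $P$ be the law of $(X,Y)\in\mathcal X\times\mathcal Y\subseteq\real^d\times\real^q$, and let $\eta\in\real^m$ be independent of $(X,Y)$. We have i.i.d.\ copies $(X_i,Y_i,\eta_i)$, $i\le n$. Write $Q_G$ for the law of $(X,G(\eta,X))$, and $\hat P$ and $\hat Q_G$ for the empirical measures of the points $(X_i,Y_i)$ and $(X_i,G(\eta_i,X_i))$. We put $\mu f=\int f\,d\mu$ and $r_G=dQ_G/dP$, and denote the norm of $L^1(P)$ by $\|\cdot\|_1$. In terms of joint densities,
\[
\|r_G-1\|_1=\|p_{X,G(\eta,X)}-p_{X,Y}\|_{L_1}.
\]

For each $n$, fix two fully connected ReLU architectures.
\begin{itemize}
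\item Generators: $\cN_n$ consists of all networks $G:\real^{m+d}\to\real^q$ of the first architecture with $\|G\|_\infty\le\cB$. They have $\cH\ge1$ hidden layers, maximal width $\cW$ and $\cS$ parameters. The estimator is sought in a subset $\cG_n\subseteq\cN_n$.
\item Discriminators: $\cD_n$ consists of all networks $D:\real^{d+q}\to\real$ of the second architecture with $\|D\|_\infty\le\tilde\cB$. The corresponding numbers are $\tilde\cH,\tilde\cW,\tilde\cS$.
\end{itemize}
The output bounds may grow with $n$. As in the original proof, they do not shrink to zero: $\cB,\tilde\cB\ge b$ for a fixed $b>0$.

Define
\[
\cL(r,D)=P(1+rD-e^D),\qquad
\hL(G,D)=1+\hat Q_GD-\hat Pe^D,\qquad
\hLL(G)=\sup_{D\in\cD_n}\hL(G,D).
\]
Up to the constant $1$, $\hL$ is the GCDS criterion. Taking $D=0$ shows that $\hLL\ge0$. We let $\hG_n\in\cG_n$ be any measurable estimator with
\begin{equation}\label{est}
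\hLL(\hG_n)\le\inf_{G\in\cG_n}\hLL(G)+o_P(1).
\end{equation}
\citet{zhou} take $\cG_n=\cN_n$ and an exact minimizer.

\section{Convergence of the conditional sampler}

The conditions of \citet{zhou} are the following.
\begin{itemize}
\item[(A1)] There is a continuous $G^*$ with $Q_{G^*}=P$ and $\|G^*\|_\infty\le C_0$, where $0<C_0<\infty$.
\item[(A2)] For each $G\in\cG_n$, the ratio $r_G$ is continuous on $\mathcal X\times\mathcal Y$, and $0<C_1\le r_G\le C_2<\infty$.
\item[(N1)] $\cH\cW\to\infty$ and $\cB\cS\cH\log(\cS)\log(n)/n\to0$.
\item[(N2)] $\tilde\cH\tilde\cW\to\infty$ and $\tilde\cB\tilde\cS\tilde\cH\log(\tilde\cS)\log(n)/n\to0$.
\end{itemize}
We keep (N1) and (N2), and use the first two conditions in the following form.
\begin{itemize}
\item[(B1)] There are nonrandom $\bar G_n\in\cG_n$ such that $Q_{\bar G_n}\to P$ weakly.
\item[(B2)] The ratios $r_G$, $G\in\bigcup_n\cG_n$, exist, are bounded by a constant $C_2$, and form a relatively compact subset of $L^1(P)$.
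\end{itemize}

\begin{theorem}\label{main}
Under (B1), (B2), (N1) and (N2),
\begin{equation}\label{goal}
\Ebb\|p_{X,\hG_n(\eta,X)}-p_{X,Y}\|_{L_1}^2\to0\quad\text{as }n\to\infty.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Under the same conditions, $\Ebb\,\mathrm{KL}(Q_{\hG_n}\Vert P)\to0$, and the $L_1$ distance between the fitted and true conditional densities, averaged over $X$, tends to zero in probability.
\end{corollary}

The next result connects the two sets of conditions.

\begin{proposition}\label{prop}
\emph{(a)} Let the generator have $\cH\ge2$ hidden layers of width $\cW\ge2(m+d+q)+3$, and let $\cB\ge C_0$. Under (A1) and (N1), there are $\bar G_n\in\cN_n$ with $\bar G_n(\eta,X)\to G^*(\eta,X)$ in probability. Thus (B1) holds for $\cN_n$ and for any subclasses that retain such a sequence.

\emph{(b)} If (A2) holds and the ratios $r_G$, $G\in\bigcup_n\cG_n$, are equicontinuous at each point, then (B2) holds.
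\end{proposition}

The original proof relies on these provisos too. Its Lemma B.1 takes $\cB=2C_0$ and a larger depth and width than (a) asks for, and needs the approximating network to lie in $\cG_n$. Its Lemma B.3 treats the modulus of continuity of $\log r_{\hG_n}$ as one fixed function, although $\hG_n$ changes with $n$ and with the data. So Theorem \ref{main} gives the original theorem with its hypotheses read as its proof reads them. The literal reading is settled in Section \ref{literal}.

We now outline the proof. Let $\rho(u)=\min(u_+,1)$, and call
\[
D(z)=t\rho(w^\top z+a),\qquad |t|\le b,\quad w\in\real^{d+q},\quad a\in\real,
\]
a \emph{ramp}. Given $\varepsilon>0$, compactness provides ramps $D_1,\dots,D_k$ and $c>0$, independent of $n$, such that for all $G\in\cG_n$,
\[
\max_j\cL(r_G,D_j)\le c\quad\Longrightarrow\quad\|r_G-1\|_1<\varepsilon.
\]
This implication is used twice. Applied to $\bar G_n$, it turns weak convergence into $L^1$ convergence, from which we deduce that $\hLL(\bar G_n)$, and hence $\hLL(\hG_n)$, tends to zero. Applied to $\hG_n$, it then gives the theorem, since only the $k$ fixed ramps have to be transferred from the sample to the population.

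\section{Examples}

This section explains the form of our conditions. It is not used in the proof of Theorem \ref{main}.

\subsection{The complete network class}\label{literal}

The class $\cN_n$ contains two distinct constant networks. Their laws $Q_G$ are mutually singular, whereas (A2) would make both equivalent to $P$. Hence (A2) never holds for $\cG_n=\cN_n$, and the printed theorem is vacuously true. Related obstructions for ReLU generators are discussed by \citet{yang}.

\subsection{Failure without approximation}

The obvious repair is to let $\cG_n$ consist of all networks in $\cN_n$ that satisfy (A2). This makes the statement false. Let $d=m=q=1$, and let $X,Y,\eta$ be independent on $[0,1]$, with $X,\eta$ uniform and $Y$ of density $y+1/2$. The quantile function of $Y$, extended by constants, gives (A1). Take $C_1=1/2$, $C_2=2$, $\cB=1$, and any architectures satisfying (N1) and (N2). For large $n$, $\cG_n$ contains $\rho(\eta)$.

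If $G\in\cG_n$, then for almost every $x$ the variable $G(\eta,x)$ has the continuous density $r_G(x,y)(y+1/2)$ on $[0,1]$. Since $G(\cdot,x)$ is piecewise linear, this density is also a step function, so it equals $1$. Every member of $\cG_n$ therefore has the same ratio, with $\|r_G-1\|_1=1/4$. Thus (A1), (A2), (B2), (N1) and (N2) hold, but \eqref{goal} fails.

\subsection{Failure without compactness}

Let $X,Y,\eta_1,\eta_2$ be independent and uniform on $[0,1]$. For even $k\ge2$ and $0\le a\le1/2$, let $\phi_{k,a}$ be the quantile function of the density $p_{k,a}(y)=1+a(-1)^{\lfloor ky\rfloor}$ on $[0,1]$. Let $T(u)=1-|1-|u||$ on $[-1,2]$, extended continuously by constants. On the support of the noise, put
\[
G_{k,a}(\eta,x)=T\Big(\phi_{k,a}(\eta_1)+\frac{2\eta_2-1}{4k}\Big).
\]
This is computed by a network bounded by $1$, with two hidden layers of width $k+2$. Its density is obtained by reflecting $p_{k,a}$ at $0$ and $1$ and averaging over windows of length $1/(2k)$. The density is therefore continuous, lies in $[1/2,3/2]$, and equals $p_{k,a}$ on the middle half of each interval $[j/k,(j+1)/k]$. Hence (A2) holds for all these networks, $G^*=G_{2,0}$ satisfies (A1), and $\|r_{G_{k,a}}-1\|_1\ge a/2$.

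Take $k_n=2\lceil n^{1/4}\rceil$, $\cW=k_n+2$, $\tilde\cW=\lceil\log n\rceil+1$, $\cH=\tilde\cH=2$ and $\cB=\tilde\cB=1$. Then (N1) and (N2) hold. The class $\{G_{2,a}:0\le a\le1/2\}$ satisfies (B1) and (B2), so Theorem \ref{main} is not vacuous.

Now let $G_n^\circ=G_{k_n,1/2}$. Since $|G_n^\circ-\eta_1|\le1/k_n$, its distribution function is within $1/k_n$ of the uniform one. For $D\in\cD_n$, the function $D(x,\cdot)$ has at most $(\tilde\cW+1)^2$ linear pieces, each of variation at most $2$. Integration by parts gives
\[
\sup_{D\in\cD_n}|Q_{G_n^\circ}D-PD|\le2(\tilde\cW+1)^2/k_n\to0.
\]
As $1+D\le e^D$, Lemma \ref{lln} applied to $1+D$ and $e^D$ yields $\hLL(G_n^\circ)=o_P(1)$.

For fixed $a>0$, on the other hand, Lemma \ref{ramps} gives a ramp $D$ with $\cL(r_{G_{2,a}},D)>0$. By the law of large numbers, $\Pr\{\hLL(G_{2,a})>\hLL(G_n^\circ)\}\to1$. This remains true for $a=a_n\downarrow0$ slowly enough. The classes $\cG_n=\{G_{2,a_n},G_n^\circ\}$ satisfy (A1), (A2), (B1), (N1) and (N2). Yet with probability tending to one the exact minimizer is $G_n^\circ$, whose error is at least $1/4$.

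\section{Conclusion}

The consistency of GCDS follows from a finite family of ramps and a one-sided bound on the empirical loss. The discriminator need not even grow: the first part of (N2) is used only to ensure that $\tilde\cH\tilde\cW\ge2$.

Two limitations are shared with the original result. First, no rate is obtained; this would require a quantitative form of Lemma \ref{ramps}. Second, bounded density ratios are a real restriction on ReLU generators, and we make no claim about total variation consistency without it.

\appendix
\section{Proofs and technical details}

The two quoted results on VC classes, Lemmas \ref{relative} and \ref{vc}, are stated at the end. Networks are continuous in their parameters, so the suprema below can be taken over countable dense subclasses and are measurable.

\subsection{Proof of Theorem \ref{main}}\label{mainproof}

Since $\rho(u)=u_+-(u-1)_+=1-(1-u_+)_+$, a ramp can be computed by two units in one hidden layer, or by one unit in each of two. Further layers can copy a nonnegative unit. Hence $\cD_n$ contains all ramps once $\tilde\cH\tilde\cW\ge2$.

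\begin{lemma}\label{ramps}
Let $\cK\subset L^1(P)$ be a compact set of probability densities, and let $\varepsilon>0$. There are ramps $D_1,\dots,D_k$ and $c>0$ such that, for $r\in\cK$,
\begin{equation}\label{test}
\max_j\cL(r,D_j)\le c\quad\Longrightarrow\quad\|r-1\|_1<\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Let $r\in\cK$ with $\|r-1\|_1\ge\varepsilon$. By the Cram\'er--Wold theorem, the measures $r\,dP$ and $dP$ differ on some open half-space. Its indicator is a pointwise limit of functions $h(z)=\rho(w^\top z+a)$, so $P(rh)\ne Ph$ for one such $h$. The function $t\mapsto\cL(r,th)$ vanishes at $0$ and has derivative $P(rh)-Ph\neq0$ there. Hence $\cL(r,D)>0$ for some ramp $D$.

The open sets $\{r:\cL(r,D)>c\}$, indexed by ramps $D$ and $c>0$, thus cover the compact set $\{r\in\cK:\|r-1\|_1\ge\varepsilon\}$. Take a finite subcover and its smallest $c$.
\end{proof}

\begin{lemma}\label{lln}
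Let $\hat\mu$ be the empirical measure of $n$ independent draws from $\mu$. Let $\cF$ be a class of functions with values in $[0,M]$ whose level sets $\{f>s\}$, $f\in\cF$, $0<s<M$, have VC dimension at most $V$. Here $\mu$, $\cF$ and $M,V\ge1$ may depend on $n$. If $MV\log(n)/n\to0$, then for each fixed $\lambda>1$, uniformly in $f\in\cF$,
\[
\hat\mu f\le\lambda\mu f+o_P(1),\qquad \mu f\le\lambda\hat\mu f+o_P(1).
\]
If moreover $M$ is fixed, then $\sup_{f\in\cF}|\hat\mu f-\mu f|=o_P(1)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{relative} with $\delta=1/n$, so that $Mu\to0$. With probability at least $1-2/n$, for every level set $A$ and both orderings $(\alpha,\beta)$ of $\mu(A)$ and $\hat\mu(A)$,
\[
\alpha-\beta\le2\sqrt{\alpha u}\le\frac{\lambda-1}{\lambda}\alpha+\frac{\lambda u}{\lambda-1},
\qquad\text{so}\qquad
\alpha\le\lambda\beta+\frac{\lambda^2u}{\lambda-1}.
\]
Take $A=\{f>s\}$ and integrate over $s\in(0,M)$. This proves the two inequalities. They imply $|\hat\mu f-\mu f|\le(\lambda-1)M+o_P(1)$, and the last claim follows on letting $\lambda\downarrow1$.
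\end{proof}

\begin{lemma}\label{upper}
Assume (N2). Let $G_n$ be nonrandom generators whose ratios $r_n$ satisfy $r_n\le C_2$ and $\|r_n-1\|_1\to0$. Then $\hLL(G_n)=o_P(1)$.
\end{lemma}

\begin{proof}
Note that $C_2\ge1$. Put $M=4C_2(1+\tilde\cB)$, and for $D\in\cD_n$ let
\[
f=(1+D)_+,\qquad g=\min(e^D,M).
\]
Pointwise, we have
\begin{equation}\label{young}
sf-g\le\psi(s):=(s\log s)_+\qquad\text{for }0\le s\le4C_2.
\end{equation}
Indeed, the left side is nonpositive where $f=0$ or $g=M$. Elsewhere it equals $s(1+D)-e^D$, whose supremum over real $D$ is $s\log s$.

Both $f$ and $g$ take values in $[0,M]$, and their level sets are level sets of $D$. By Lemma \ref{vc} and (N2), Lemma \ref{lln} applies to them. For fixed $\lambda\in(1,2]$ we obtain, uniformly in $D\in\cD_n$,
\begin{align*}
\hL(G_n,D)\le\hat Q_{G_n}f-\hat Pg
&\le\lambda Q_{G_n}f-\lambda^{-1}Pg+o_P(1)\\
&=\lambda^{-1}P(\lambda^2r_nf-g)+o_P(1)
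\le P\psi(\lambda^2r_n)+o_P(1),
\end{align*}
where the last step is \eqref{young}. Since $\psi$ is Lipschitz on $[0,4C_2]$, we have $P\psi(\lambda^2r_n)\to\psi(\lambda^2)$. Let $\lambda\downarrow1$ and recall that $\hLL\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\cK$ be the closure of the set of ratios in (B2). Fix $\varepsilon>0$, and take $D_1,\dots,D_k$ and $c$ from Lemma \ref{ramps}.

Ramps are bounded and continuous, so (B1) gives
$\cL(r_{\bar G_n},D_j)\to P(1+D_j-e^{D_j})\le0$.
By \eqref{test}, $\|r_{\bar G_n}-1\|_1<\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, Lemma \ref{upper} applies to $\bar G_n$, and \eqref{est} gives $\hLL(\hG_n)=o_P(1)$.

Next fix $j$ and write $D_j(x,y)=t\rho(w_1^\top x+w_2^\top y+a)$. The functions
$(\eta,x)\mapsto\rho(w_1^\top x+w_2^\top G(\eta,x)+a)$, $G\in\cG_n$,
have level sets $\{w_2^\top G>s-a-w_1^\top x\}$, $0<s<1$. Here $w_2^\top G$ is a scalar network with the same hidden layers as $G$. By Lemma \ref{vc}, (N1) and Lemma \ref{lln} with $M=1$,
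\[
\sup_{G\in\cG_n}|\hat Q_GD_j-Q_GD_j|=o_P(1).
\]
Also $\hat Pe^{D_j}\to Pe^{D_j}$ by the law of large numbers. Since $D_j\in\cD_n$ for large $n$,
\[
\max_j\cL(r_{\hG_n},D_j)=\max_j\hL(\hG_n,D_j)+o_P(1)\le\hLL(\hG_n)+o_P(1)=o_P(1).
\]
By \eqref{test} again, $\Pr(\|r_{\hG_n}-1\|_1\ge\varepsilon)\to0$. Since $\|r_{\hG_n}-1\|_1\le2$, this proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first claim follows from $r\log r\le r(r-1)\le C_2|r-1|$. The laws $Q_{\hG_n}$ and $P$ have the same $X$-marginal, so the averaged conditional distance equals $\|r_{\hG_n}-1\|_1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
(a) Under the law of $u=(\eta,X)$, the map $G^*$ is a limit in probability of continuous maps on $\real^{m+d}$ with supremum norm less than $C_0$. ReLU networks with one hidden layer are dense in the continuous functions on any cube \citep{leshno}. So each of these maps can be approximated uniformly on $[-R-1,R+1]^{m+d}$ by such a network $g$, with $\|g\|\le C_0$ on that cube.

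To make the bound global, put $v(u)=\kappa\sum_i\{(u_i-R)_++(-u_i-R)_+\}$ and replace each coordinate $g_j$ by $(g_j-v)_+-(-g_j-v)_+$. This changes nothing on $[-R,R]^{m+d}$ and never increases $|g_j|$. For large $\kappa$ it gives zero outside the larger cube, because $g$ grows at most linearly. Letting $R\to\infty$, we see that networks of this form with norm at most $C_0$ approximate $G^*$ in probability.

Each such network has two hidden layers of finite width. It can also be computed at finite depth with width $2(m+d+q)+3$. Use $2(m+d)$ units to carry the positive and negative parts of the input, $2(q+1)$ to carry partial sums of $g$ and $v$, and one to evaluate their hidden units in turn. Since $\max(\cH,\cW)\to\infty$, for every large $n$ one of the two layouts fits in $\cN_n$. A diagonal choice gives $\bar G_n$.

(b) By the Arzel\`a--Ascoli diagonal argument, a bounded equicontinuous sequence on the separable space $\mathcal X\times\mathcal Y$ has a pointwise convergent subsequence. It converges in $L^1(P)$ by bounded convergence.
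\end{proof}

\subsection{Two results on VC classes}

The first result is the relative deviation inequality of Vapnik and Chervonenkis. Both directions are proved in \citet[Section 3]{cortes}. We have inserted Sauer's bound $(2n+1)^V$ for the growth function.

\begin{lemma}\label{relative}
Let $\mathcal A$ be a class of sets of VC dimension at most $V$, and let $\hat\mu$ be the empirical measure of $n$ independent draws from $\mu$. For $0<\delta<1$, put $u=\{V\log(2n+1)+\log(4/\delta)\}/n$. With probability at least $1-2\delta$, all $A\in\mathcal A$ satisfy
\[
\mu(A)-\hat\mu(A)\le2\sqrt{\mu(A)u},\qquad
\hat\mu(A)-\mu(A)\le2\sqrt{\hat\mu(A)u}.
\]
\end{lemma}

The second is the pseudodimension bound of \citet{bartlett}, which the original proof also uses. The shift $s$ is absorbed into the output bias.

\begin{lemma}\label{vc}
Let $F$ range over the scalar ReLU networks of a fixed architecture with $\cH\ge1$ hidden layers and at most $\cS$ parameters. For any fixed function $\tau$, the sets $\{F>\tau+s\}$, $s\in\real$, form a class of VC dimension at most $C\cS\cH\log\cS$, where $C$ is a universal constant.
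\end{lemma}

\end{document}
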